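\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mech}{\mathcal{M}}
\newcommand{\mechsp}{\mathcal{SP}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\then}{\quad\Longrightarrow\quad}

\title{The Pareto Frontier of Inefficiency by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the trade-offs of Filos-Ratsikas, Giannakopoulos and Lazos
between the Price of Anarchy (PoA) and the Price of Stability (PoS) of scheduling on
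$n\geq2$ unrelated machines. As in their work, mechanisms are deterministic and have
a pure Nash equilibrium on every instance. Their bound for all mechanisms, that
$\poa<\alpha$ implies $\pos\geq 1+(n-1)/\alpha$, follows from an instance in which
one machine is $\alpha$ times faster than the rest. Their lower bound for anonymous
task-independent mechanisms follows from counting the points of a two-coloured grid.
The count does not use anonymity: every task-independent mechanism with finite PoA
satisfies $(\poa-1)(\pos-1)\geq(n-1)^2$. This closes a factor-two gap that they left
open. We also give a short proof that their mechanisms $\mechsp_\alpha$, for
$\alpha>1$, attain equality.
\end{abstract}

\section{Introduction}

Scheduling on selfish unrelated machines has been a test case for algorithmic
mechanism design since the work of Nisan and Ronen~\cite{NR}. A mechanism that is
not required to be truthful can be judged by its worst equilibrium, through the
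\emph{Price of Anarchy}~\cite{KP}, or by its best one, through the \emph{Price of
Stability}~\cite{ADK}.

Filos-Ratsikas, Giannakopoulos and Lazos~\cite{FGL} showed that these two criteria
conflict. The result that they call their main theorem is a trade-off valid for all
mechanisms. The result that gives their paper its title is the exact trade-off for
anonymous task-independent mechanisms. We prove both from the definitions.

\subsection{Our Contributions}

Throughout, there are $n\geq2$ machines, and mechanisms are deterministic and have a
pure equilibrium on every instance. Results of~\cite{FGL} are numbered as in the
arXiv version.

\paragraph{All mechanisms:}
Theorem~\ref{thm:all} is the general trade-off \cite[Theorem~2]{FGL}. The original
proof reparametrizes the contrapositive, builds an instance with prohibitive entries,
and analyses which schedules a good equilibrium can produce. We make one machine
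uniformly faster than the others and observe that it must receive everything. The
only fact about incentives that we need is a special case of \cite[Lemma~1]{FGL},
and we prove it in one sentence.

\paragraph{Task-independent mechanisms:}
The lower bound in \cite[Theorem~6]{FGL} classifies the tasks by their equilibrium
behaviour, uses anonymity to transfer this behaviour between machines, and extracts
$n-1$ tasks of one class from a larger pool. A separate and longer argument
\cite[Theorem~9]{FGL} dispenses with anonymity, but loses a factor of two in the
product $(\poa-1)(\pos-1)$. The tight bound in that case is posed there as an open
problem.

Theorem~\ref{thm:ti} replaces both arguments by one double count, and gives the tight
bound without anonymity. Each pair of machines competes for one task, and we colour
a grid of possible costs according to whether the first machine can win. The PoA
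limits the number of points of one colour, and the PoS limits the number of the other.
Only $n$ tasks are needed, and no two of them have to behave alike.

\paragraph{Optimal mechanisms:}
Theorem~\ref{thm:sp} contains the matching upper bounds \cite[Theorems~7 and~8]{FGL}
for $\mechsp_\alpha$ with $\alpha>1$. We follow the original plan of determining who
can win a single task. Both guarantees then come from one load estimate, applied with
the parameters $\alpha$ and $1/\alpha$.

\subsection{Related Work}

The closest work is~\cite{FGL}, and we know of no other proof of its trade-offs. We
take from it the model, the mechanisms $\mechsp_\alpha$ and the description of their
winners. Star-shaped instances and thresholds for pairs of machines also appear in
its lower bounds. The principle that an equilibrium survives when the machines' own
tasks become cheaper is an instance of Maskin monotonicity~\cite{Maskin}. Its
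counterpart for truthful mechanisms goes back to~\cite{NR}.

Our count is adapted from a step in the proof of the Nisan--Ronen conjecture by
Christodoulou, Koutsoupias and Kov\'acs \cite[Proposition~13 and Lemma~19]{CKK}. They
apply Young's inequality to the threshold functions of a truthful mechanism and
average over the centres of stars. The new point here is to charge the two sides of a
threshold to different quantities, one to the worst equilibrium and one to the best.
On a finite grid, this needs no monotonicity or continuity of the thresholds.

\section{Model and Notation}

Write $[k]=\{1,\dots,k\}$. An \emph{instance} with $n\geq 2$ machines and $m$ tasks
is a matrix $\mathbf t$, where $t_{i,j}\geq0$ is the \emph{cost} of task $j$ on
machine $i$. A \emph{schedule} assigns every task to a machine. The \emph{load} of a
machine is the total cost of its tasks, and the \emph{makespan} is the largest load.
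The least possible makespan is denoted by $\opt$.

Each machine submits a nonnegative bid for every task. A \emph{mechanism} $\mech$
maps the bids, for each $m$, to a schedule and a payment to every machine. The
utility of a machine is its payment minus its load under the true costs. An
\emph{equilibrium} is a matrix of bids at which no machine can raise its utility by
changing its own bids. As in~\cite{FGL}, we consider mechanisms that have an
equilibrium on every instance.

We write $\poa(\mech)$ for the least factor such that, on all instances, \emph{every}
equilibrium has makespan at most that factor times $\opt$. Replacing ``every'' by
``some'' defines $\pos(\mech)$. Thus $1\leq\pos(\mech)\leq\poa(\mech)\leq\infty$.

\subsection{Task-Independent Mechanisms}

A mechanism is \emph{task-independent} if it runs a single-task mechanism on the bids
for each task and adds up the payments. Different tasks may use different single-task
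mechanisms. Utilities are then sums over tasks, so
\begin{equation}\label{eq:product}
\text{the bids form an equilibrium if and only if they do so for each task separately.}
\end{equation}
In particular, each single-task mechanism has an equilibrium for all costs. Given the
costs of a task, a machine \emph{can win} it if some equilibrium of the corresponding
single-task mechanism assigns it to that machine.

A task-independent mechanism is \emph{anonymous} if, whenever the costs of a task are
pairwise distinct, permuting them permutes the machines that can win it in the same
way. None of our lower bounds assumes this property.

\section{The Trade-off for \emph{All} Mechanisms}

We begin with the main theorem of~\cite{FGL}.

\begin{theorem}\label{thm:all}
For every mechanism $\mech$ and every $\alpha>0$,
\[
\poa(\mech)<\alpha \then \pos(\mech)\geq\frac{n-1}{\alpha}+1 .
\]
\end{theorem}

\begin{proof}
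Take $n$ tasks that cost $\alpha,1,\dots,1$ on machine $1$, and $\alpha$ times as
much on every other machine. Giving task $i$ to machine $i$ shows that
$\opt\leq\alpha$. It therefore suffices to show that every equilibrium gives all
tasks to machine $1$, for a makespan of $\alpha+n-1$.

Suppose that an equilibrium gives some task $j$ to another machine. For each task
other than $j$, lower to zero its cost on the machine that receives it. The same bids
are still an equilibrium: each machine gains the full reduction in its costs if it
keeps its bids, and at most that much if it deviates. The makespan is now
$\alpha t_{1,j}$, while moving $j$ to machine $1$ would make it $t_{1,j}>0$. This
contradicts $\poa(\mech)<\alpha$.
\end{proof}

\section{The Frontier for Task-Independent Mechanisms}

We first prove the lower bound, and then show that the mechanisms $\mechsp_\alpha$
meet it.

\subsection{PoA/PoS Trade-off}

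\begin{theorem}\label{thm:ti}
Let $\mech$ be a task-independent mechanism with finite Price of Anarchy. For every
$\alpha>0$,
\begin{equation}\label{eq:main}
\frac{\poa(\mech)-1}{\alpha}+\alpha\,\bigl(\pos(\mech)-1\bigr)\geq 2(n-1).
\end{equation}
In particular,
\[
\poa(\mech)<(n-1)\alpha+1 \then \pos(\mech)>\frac{n-1}{\alpha}+1 .
\]
\end{theorem}

\begin{proof}
Put $A=\poa(\mech)-1$ and $S=\pos(\mech)-1$. Fix positive integers $p,q$ and let
$M=n(p+q)$. We use $n$ tasks, and number both machines and tasks by the residues
modulo $n$.

A \emph{star} is given by a machine $h$, its \emph{hub}, and numbers $z>0$ and
$c_k\geq0$ for $k\neq h$, all at most $p+q$. For every $k$, including $k=h$, task
$h+k$ costs $z$ on machine $k$. For $k\neq h$ it also costs $c_k$ on the hub. All
other costs are $M$. For example, with $n=4$ and $h=0$, the star is
\[
\begin{pmatrix}
z&c_1&c_2&c_3\\ M&z&M&M\\ M&M&z&M\\ M&M&M&z
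\end{pmatrix}.
\]
Every star has $0<\opt\leq z$. Moreover,
\begin{equation}\label{eq:star}
\text{if no $k\neq h$ with $c_k>0$ receives task $h+k$, the makespan is at least }
z+\sum_{k\neq h}c_k ,
\end{equation}
because either the hub has this load or some task is run at cost $M$.

For each ordered pair $(i,j)$ of distinct machines, colour a copy of the grid
$[p]\times[q]$. The point $(x,y)$ is \emph{red} if $i$ can win task $i+j$ when it
costs $x$ on $i$, $y$ on $j$, and $M$ elsewhere. Otherwise the point is \emph{blue}.
We count each colour over all $n(n-1)$ grids.

\emph{Red points.} Fix $i$ and $y$. For $j\neq i$, let $c_j$ be the largest $x$ for
which $(x,y)$ is red in grid $(i,j)$, or $0$ if there is none. Consider the star with
hub $i$, $z=y$ and these $c_j$. By~\eqref{eq:product}, \emph{some} equilibrium gives
the hub all tasks $i+j$ with $c_j>0$. Hence $\sum_j c_j\leq Ay$ by~\eqref{eq:star}.
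Grid $(i,j)$ has at most $c_j$ red points with second coordinate $y$. Summing over
$i$ and $y$, there are at most $nAq(q+1)/2$ red points.

\emph{Blue points.} Fix $j$ and $x$. For $i\neq j$, let $c_i$ be the largest $y$ for
which $(x,y)$ is blue in grid $(i,j)$, or $0$ if there is none. Consider the star with
hub $j$, $z=x$ and these $c_i$. By~\eqref{eq:product}, \emph{no} equilibrium gives
task $i+j$ to a machine $i$ with $c_i>0$. Hence $\sum_i c_i\leq Sx$
by~\eqref{eq:star}. Summing over $j$ and $x$ as before, there are at most
$nSp(p+1)/2$ blue points.

There are $n(n-1)pq$ points in total. Dividing by $npq/2$ gives
\[
2(n-1)\leq A\,\frac{q+1}{p}+S\,\frac{p+1}{q}.
\]
Take $p=\lceil\alpha q\rceil$ and let $q\to\infty$.
\end{proof}

\subsection{Mechanisms that Attain the Frontier}

\begin{definition}[$\mechsp_\alpha$ \cite{FGL}]
Each task goes to a lowest bidder, with ties broken arbitrarily. For that task, the
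winner is paid the smaller of two amounts: the lowest bid of the other machines, and
$\alpha$ times its own bid. The other machines are paid nothing for it.
\end{definition}

For a single task with costs $t_1,\dots,t_n$, call machine $k$ \emph{eligible} if
$t_k\leq\alpha t_i$ for all $i$. The next lemma corresponds to
\cite[Lemmas~2 and~3]{FGL}.

\begin{lemma}\label{lem:win}
Under $\mechsp_\alpha$ with $\alpha>1$, only eligible machines can win a task. If at
most one cost is zero, every eligible machine can win it. Otherwise, some machine of
cost zero can win it.
\end{lemma}

\begin{proof}
Suppose that $k$ wins with bid $b$ at an equilibrium. It is paid at most $\alpha b$
and could choose to lose, so $t_k\leq\alpha b$. Every other machine $i$ has
$t_i\geq b$, since otherwise it would profit by bidding in $(t_i,b)$. Hence $k$ is
eligible.

If at most one cost is zero and $k$ is eligible, then $\nu=\min_{i\neq k}t_i$ is
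positive. Let $k$ bid $\nu$ and all others bid $\alpha\nu$. Then $k$ wins and is paid
$\alpha\nu\geq t_k$, and no bid would earn it more. Any other machine would be paid
at most $\nu$ for winning, which does not exceed its cost. So this is an equilibrium.

If two costs are zero, let all machines bid their costs. The winner has cost zero,
and all payments are zero, even after a unilateral deviation. This too is an
equilibrium.
\end{proof}

A fastest machine is always eligible. So the lemma shows that $\mechsp_\alpha$ has an
equilibrium on every instance, and also that it is anonymous.

\begin{theorem}\label{thm:sp}
For every $\alpha>1$,
\[
\poa(\mechsp_\alpha)=(n-1)\alpha+1
\qquad\text{and}\qquad
\pos(\mechsp_\alpha)=\frac{n-1}{\alpha}+1 .
\]
\end{theorem}

\begin{proof}
Fix an optimal schedule. Suppose that we move some of its tasks, each to a machine
where it costs at most $c$ times as much as before. A machine then carries at most
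its old load plus $c$ times the old loads of the other $n-1$ machines. The new
makespan is therefore at most $(1+(n-1)c)\,\opt$.

By Lemma~\ref{lem:win}, every equilibrium schedule arises in this way with
$c=\alpha$. Some equilibrium schedule arises with $c=1/\alpha$, as follows. Send each
task with two zero costs to a machine of cost zero that can win it. Leave each
remaining task in place if its machine is eligible. Otherwise move it to a fastest
machine, which divides its cost by more than $\alpha$. By Lemma~\ref{lem:win}
and~\eqref{eq:product}, an equilibrium produces this schedule.

This proves both upper bounds. If either were strict, \eqref{eq:main} would fail.
\end{proof}

\begin{corollary}[Pareto frontier]\label{cor:frontier}
Every task-independent mechanism $\mech$ with finite Price of Anarchy satisfies
\[
\bigl(\poa(\mech)-1\bigr)\bigl(\pos(\mech)-1\bigr)\geq(n-1)^2
\qquad\text{and}\qquad \poa(\mech)\geq n .
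\]
For every real $a>n$, the least Price of Stability of a task-independent mechanism
with Price of Anarchy at most $a$ is $1+(n-1)^2/(a-1)$. It is attained by an
anonymous mechanism.
\end{corollary}

\begin{proof}
Since $\poa\geq\pos$, inequality~\eqref{eq:main} forces $\poa>1$. Taking
$\alpha=(\poa-1)/(n-1)$ in it gives the product bound, which in turn gives
$\poa\geq n$. For attainment, apply Theorem~\ref{thm:sp} with $\alpha=(a-1)/(n-1)$.
\end{proof}

\begin{remark}[The two endpoints]
For $\alpha=1$ we obtain the First-Price mechanism. The first paragraph of the proof
of Lemma~\ref{lem:win} still applies, so every equilibrium has makespan at most
$n\cdot\opt$. This is the value of both bounds at $\alpha=1$. Existence of equilibria
now depends on tie-breaking, and the proofs of \cite[Theorems~7 and~8]{FGL} also take
$\alpha>1$.

Dropping the cap of $\alpha$ times the winning bid gives the Second-Price mechanism.
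There any machine $k$ can win, by bidding $0$ while the others bid $t_k+1$. Its PoS
is thus $1$, and its PoA is infinite by Theorem~\ref{thm:all}.
\end{remark}

\section{Discussion and Future Directions}

Corollary~\ref{cor:frontier} shows that, among task-independent mechanisms, giving up
anonymity does not improve on the trade-offs of $\mechsp_\alpha$. Our lower bounds
use only instances with $n$ tasks, and assume nothing about the form of the
single-task payments.

We do not determine the frontier for arbitrary mechanisms, the main open question
of~\cite{FGL}. The count in Theorem~\ref{thm:ti} relies on the fact that the colour
of a point is a property of one task, whichever star that task is placed in. Without
task-independence this can fail, and a gap remains between Theorem~\ref{thm:all} and
the guarantees of Theorem~\ref{thm:sp}.

\end{document}
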